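# Hybrid Exactness of the DistFlow Conic Relaxation with Binding Voltage Limits

Claude

*Autonomous unpublished manuscript*

## Abstract

Dai's hybrid certificate proves exactness of the conic relaxation of optimal power flow on radial networks that mix controllable and fixed injections. Its test directions raise all downstream voltages, so it fails as soon as an upper voltage limit is active behind a fixed load. We remove this restriction at controllable buses. The power saved by tightening a branch is divided among the controllable buses around its region, in proportions that leave all of their voltages unchanged. The regions then decouple. The resulting theorem contains the earlier certificate and needs no power flow regularity at an optimizer of the relaxation. At a KKT point of the original problem, it replaces subtree voltage stability by an $M$-matrix test that is necessary and sufficient for positive multipliers. We also derive conditions that can be checked before solving. In particular, under a common upper voltage limit, the unmodified relaxation is exact at every loading if generation can be curtailed at a strict saving wherever a bus exports and wherever the $r/x$ ratio changes.

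## 1 Introduction

Power exported by distributed energy resources (DERs) raises feeder voltages, and the upper voltage limit at a DER is often what decides its dispatch. The underlying AC optimal power flow (OPF) problem is NP-hard on trees [5]. It is usually approached through the conic relaxation [3, 4] of the DistFlow equations [2], which returns a global optimum whenever its cone constraints are tight.

Low [6] sorts the classical conditions for tightness into three types. Conditions on injections [4, 7] allow any voltage limits, but exclude buses whose active and reactive injections are both fixed. Conditions on angles [8] need fixed voltage magnitudes or the removal of reactive limits. The path condition of Gan et al. [9] allows fixed loads, but requires upper voltage limits that do not bind.

To enforce the last requirement, [9–11] impose the limits on an overestimate of the voltage. Liu and Paolone [12] recently weakened the conditions of [11] for the same augmented problem. Such augmentations can cut off the true optimum. Bobo et al. [13] measured extra imports of up to 12.8% of peak load. They also observed that the unmodified relaxation can remain exact with binding limits. For direct-current networks this is understood: Gan and Low [14] and Li et al. [15] prove exactness under uniform upper limits.

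The closest work is that of Dai [1], who partitions a feeder at its controllable buses and certifies the parts separately. His main result [1, Thm. 5.3] applies at a KKT point in a subtree voltage stability region. It assumes a sign condition on each passive subtree, and that certain test directions are tangent to the operating set. The direction of a passive branch raises every voltage below that branch. Tangency therefore forbids an active upper limit at any DER that is separated from the substation by a fixed load.

We show that this propagation can be avoided. Farivar and Low [4] return the saving from a tightened branch to its two ends in equal parts, whereas Gan et al. [9] return all of it to the root. We return it along several paths at once, with weights chosen so that the voltage changes cancel at the controllable buses. This gives three contributions.

1. We construct directions that hold the voltage at any chosen set of controllable buses of a region that includes its root. They exist under a path condition that includes both sign conditions of [1]. This condition always holds if the region has a single $r/x$ ratio.
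2. We prove a hybrid exactness theorem in which voltage limits may bind at all controllable buses (Theorem 4.1), and show that it contains [1, Thm. 5.3]. Examples show that the improvement is strict, and that neither the path condition nor the headroom at fixed buses can be dropped.
3. We give a priori conditions for exactness of the unmodified relaxation (Theorem 5.2 and Corollary 5.3). These address the first open question of [1] and extend the uniform-limit result of [14] to radial AC networks.

Section 2 sets up the model. Section 3 constructs the directions and studies their regularity. Section 4 proves the main theorem, Section 5 treats a priori conditions and DER placement, and Section 6 concludes.

## 2 Problem Formulation

### 2.1 Notation

Complex powers and impedances are vectors in $\mathbb R^2$, with inner product $a\cdot b$ and norm $|a|$. Inequalities between vectors are componentwise.

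A $Z$-matrix is a square matrix with no positive off-diagonal entry. For a $Z$-matrix $R$, the following are equivalent [16, Thm. 6.2.3], and $R$ is then called a nonsingular $M$-matrix:

- all leading principal minors of $R$ are positive;
- $R$ is invertible and $R^{-1}\ge0$;
- $R^\top y>0$ for some $y\ge0$.

In that case $R^{-1}$ has a positive diagonal. A block triangular $Z$-matrix is a nonsingular $M$-matrix exactly when its diagonal blocks are.

### 2.2 DistFlow Equations

The network is a tree rooted at the slack bus $0$. Branch $e=\{i,j\}$ has impedance $\xi_e=(r_e,x_e)\ge0$ with $\xi_e\neq0$, unit vector $n_e=\xi_e/|\xi_e|$, and squared current $\ell_e$. Bus $j$ has squared voltage $u_j$ and injection $s_j=(p_j,q_j)$.

We will traverse branches in both directions. Let $S_{ij}$ be the power that $j$ receives from $i$. The linear DistFlow equations for $z=(S,u,\ell,s)$ are

$$
S_{ij}+S_{ji}+\xi_e\ell_e=0,\qquad u_i-u_j=\xi_e\cdot(S_{ij}-S_{ji}),\qquad s_j+\sum_{i\sim j}S_{ij}=0. \tag{1}
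$$

The nonlinear equations are $g_e(z):=|S_{ij}|^2-u_j\ell_e=0$. From (1),

$$
u_i=u_j+2\xi_e\cdot S_{ij}+|\xi_e|^2\ell_e, \tag{2}
$$

and hence $|S_{ji}|^2-u_i\ell_e=|S_{ij}|^2-u_j\ell_e$. So $g_e$ does not depend on the orientation.

A *direction* is a vector $\delta=(\delta S,\delta u,\delta\ell,\delta s)$ that solves (1). In either orientation,

$$
\mathrm Dg_e\,\delta=2S_{ij}\cdot\delta S_{ij}-u_j\,\delta\ell_e-\ell_e\,\delta u_j. \tag{3}
$$

### 2.3 OPF and Its Conic Relaxation

The operating set is

$$
\mathcal Z=\{z:\ \underline u_i\le u_i\le\overline u_i,\ s_i\in\mathcal S_i\ \text{ for all } i\}.
$$

Here $\underline u_i>0$, the slack voltage is fixed, and each $\mathcal S_i$ is closed and convex. Limits on branch variables are treated in Remark 4.3.

The objective $f(z)=\varphi(u,s)$ is convex and continuously differentiable. It may include the total losses, because $\sum_e\xi_e\ell_e=\sum_is_i$.

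The OPF problem minimizes $f$ over $\mathcal Z$ subject to (1) and $g=0$. The relaxation requires only $g\le0$. It is *exact* if all its optimizers satisfy $g=0$.

At a KKT point $z$ of either problem, let $\lambda$ be the multiplier of $g$. Stationarity gives

$$
\langle\nabla f(z),\delta\rangle+\lambda^\top\mathrm Dg\,\delta\ge0\quad\text{for every direction }\delta\text{ tangent to }\mathcal Z\text{ at }z. \tag{4}
$$

The next fact is known; see [1, Thm. 4.1] and [9, Thm. 3].

**Lemma 2.1 (Positive multipliers).** *Let $z$ be feasible for the relaxation and satisfy (4), with $\lambda\ge0$ and $\lambda_eg_e(z)=0$ for all $e$. Then $z$ solves the relaxation. If $\lambda>0$, the relaxation is exact and $z$ is the unique optimizer of both problems.*

*Proof.* Let $j(e)$ be the downstream end of $e$. The function $h_e=g_e/u_{j(e)}$ is convex. For a relaxed feasible $z'$, apply (4) to $z'-z$ and use convexity:

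$$
f(z')-f(z)\ge-\sum_e\lambda_eu_{j(e)}h_e(z')\ge0 .
$$

If $\lambda>0$, every optimizer therefore has $h=0$. This applies to the midpoint of two optimizers, which forces them to have the same ratios $S_{ij}/u_j$. By (2), these ratios and $u_0$ determine $u$, and then all of $z$. ∎

**Definition 2.2 (Curtailability).** Bus $i$ is *curtailable along* $v\in\mathbb R^2$ at $z$ if $s_i-\varepsilon v\in\mathcal S_i$ for small $\varepsilon>0$ and $\nabla_{s_i}\varphi\cdot v>0$.

### 2.4 Regions and Anchors

Choose a set $\mathcal D\ni0$ of *controllable* buses. The other buses are called *fixed*, which means only that our directions will not change their injections.

Following [1], cut the tree at every controllable bus. We call the resulting subtrees *regions*. A region is either a single branch with two controllable ends, called *dispatchable*, or a *passive* subtree. The controllable buses of a region $\kappa$ are its *ports*. Each port has degree one in $\kappa$. The bus of $\kappa$ nearest to $0$ is a port, called its root.

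For each region, choose a set of ports that includes the root, and call them *anchors*. Let $U_\kappa$ consist of the non-anchor buses of $\kappa$ and all descendants of its non-anchor ports. If every port is an anchor, then $U_\kappa$ is just the set of fixed buses of $\kappa$.

## 3 Anchored Directions and Their Regularity

Throughout this section, $z$ is feasible for the relaxation. We first carry the saving from a branch to one anchor, and then combine the anchors.

### 3.1 Admissible Sequences along a Path

Fix a branch $e$ of $\kappa$ and an anchor $c$. Let $c=i_0,i_1,\dots,i_m$ be the path from $c$ whose last branch is $e$. Write $\xi_k,n_k,\ell_k$ for the quantities of its $k$th branch, and set $S_k=S_{i_{k-1}i_k}$ and $u_k=u_{i_k}$.

An interior bus of this path is a *merge bus* if it is also interior to the path from another anchor to $e$, and that path enters it through a different branch.

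For real numbers $a_1,\dots,a_m$, define

$$
v_k=\sum_{t=k}^m a_t\xi_t,\qquad v_{m+1}=0,\qquad d_k=\xi_k\cdot(v_k+v_{k+1}).
$$

Set $w_0=0$. Set $w_k=d_k$ if $i_{k-1}$ is a merge bus, and $w_k=w_{k-1}+d_k$ otherwise.

These quantities describe the variation

$$
\delta\ell_k=-a_k,\qquad \delta S_{i_{k-1}i_k}=-v_{k+1},\qquad \delta S_{i_ki_{k-1}}=v_k,\qquad \delta s_c=-v_1. \tag{5}
$$

It satisfies the first and third equations in (1). The second equation requires $\delta u_{i_k}-\delta u_{i_{k-1}}=d_k$. Thus $w_k$ is the voltage rise accumulated since the last merge bus, or since $c$ if there is none.

**Definition 3.1 (Admissible sequence).** The sequence $a$ is *admissible* if $a_m=1$ and

$$
w_k\ge0,\qquad u_ka_k\le2S_k\cdot v_{k+1}+\ell_kw_k\qquad(1\le k<m). \tag{6}
$$

It is *strict* if the second inequality is strict for every $k<m$. Its *terminal vector* is $v_1$.

Since $d_m=|\xi_e|^2$, an admissible sequence has $w_m>0$. For $m=1$ there is nothing to check, and the terminal vector is $\xi_e$. In general, (6) is a system of linear inequalities in $a$.

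### 3.2 Sufficient Conditions for Admissibility

The two sign conditions of [1] concern the paths that start at the root of a passive subtree. They require the following on each such path.

- **Condition $\mathcal F$** [1, Ass. 3.6]: $S_k\cdot\xi_m+\ell_k\sum_{t\le k}\xi_t\cdot\xi_m\ge0$ for all $k<m$.
- **Condition $\mathcal C$** [1, Ass. 3.14, in the product form of App. A.1]: the vectors $v_m=\xi_m$ and $v_k=v_{k+1}+2\xi_k(S_k\cdot v_{k+1})/u_k$ are all nonnegative.

Both yield particular solutions of (6), as Appendix A.1 shows.

**Lemma 3.2 (Earlier sign conditions).** *Let $r>0$, let the root be the only anchor of $\kappa$, and let $\mathcal F$ or $\mathcal C$ hold on $\kappa$. Then every path from the root has an admissible sequence with terminal vector in $\mathbb R_{++}\times\mathbb R_+$.*

The next two lemmas apply to paths in either orientation, with any pattern of merge buses.

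**Lemma 3.3 (One $r/x$ ratio).** *If $n_k=n$ along the path, there is a strict admissible sequence whose terminal vector is a positive multiple of $n$.*

*Proof.* Put $\alpha_m=|\xi_m|$. For $k<m$, put

$$
\alpha_k=\frac{\alpha_{k+1}u_{k-1}}{2u_k}>0,\qquad a_k=\frac{\alpha_k-\alpha_{k+1}}{|\xi_k|}.
$$

Then $v_k=\alpha_kn$ and $d_k=|\xi_k|(\alpha_k+\alpha_{k+1})>0$, so $w_k\ge d_k$. By (2),

$$
|\xi_k|\,(u_ka_k-2S_k\cdot v_{k+1}-\ell_kd_k)=\alpha_k(u_k-|\xi_k|^2\ell_k)-\alpha_{k+1}u_{k-1}<0.\qquad∎
$$

**Lemma 3.4 (Mixed $r/x$ ratios).** *Suppose that $n_k>0$ and $n_k\ge\tau n_t$ for all $k,t$ on the path, where $0<\tau\le1$. Put $\varepsilon_k=|\xi_k||S_k|/u_k$, and assume*

$$
2\tau\varepsilon_k<1\quad(k<m),\qquad \prod_{k<m}(1-2\tau\varepsilon_k)>1-\tau^2. \tag{7}
$$

*Then there is a strict admissible sequence with $v_1>0$. Condition (7) holds whenever $\sum_{k<m}\varepsilon_k<\tau/2$.*

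*Proof.* Increase each $\varepsilon_k$ slightly while keeping (7). Put

$$
\beta_k=\prod_{t=k}^{m-1}(1-2\tau\varepsilon_t),\qquad a_k=-\frac{2\varepsilon_k\beta_{k+1}|\xi_m|}{|\xi_k|}\quad(k<m).
$$

The sum $\sum_{t=k}^{m-1}2\varepsilon_t\beta_{t+1}$ telescopes to $(1-\beta_k)/\tau$. Since $\tau n_m\le n_t\le n_m/\tau$,

$$
0<\Big(1-\frac{1-\beta_k}{\tau^2}\Big)\xi_m\le v_k\le\beta_k\xi_m .
$$

Hence all $d_k$ and $w_k$ are positive. Moreover, $2S_k\cdot v_{k+1}\ge-2|S_k|\beta_{k+1}|\xi_m|>u_ka_k$. The last claim follows from $\prod(1-2\tau\varepsilon_k)\ge1-2\tau\sum\varepsilon_k$. ∎

At a power flow solution, $\varepsilon_k$ is the relative change of the voltage phasor across branch $k$. For example, $\tau=1/2$ permits these changes to total almost 25% along a path within one region.

### 3.3 Balancing Several Anchors

**Proposition 3.5 (Anchored direction).** *Let $e$ be a branch of $\kappa$. For each anchor $c$, fix an admissible sequence on its path to $e$, with terminal vector $v^c$. Then there are weights $\theta_c\ge0$ with $\sum_c\theta_c=1$, and a direction $\delta=\delta^e$, such that:*

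1. *$\delta s_c=-\theta_cv^c$ at each anchor, and $\delta s=0$ at all other buses.*
2. *$\delta u\ge0$, and $\delta u=0$ outside $U_\kappa$.*
3. *$\mathrm Dg_k\,\delta\le0$ for every branch $k\ne e$. If the sequences are strict, then each $k\neq e$ either has $\mathrm Dg_k\,\delta<0$ or has unchanged flows and current.*

*Proof.* Call a branch of one of the paths, oriented along that path, an *arc*. Only $e$ can occur in both orientations. Let $A_b$ be the set of anchors whose path uses the arc $b$. For $c\in A_b$, let $d_b^c$ and $w_b^c$ be the values of $d$ and $w$ on $b$.

*Step 1: weights behind one arc.* We claim that for each arc $b=(i\to j)$ there are a probability vector $\theta$ on $A_b$ and a function $\psi$ on the buses of these paths up to $j$, with two properties. First, $\psi=0$ on $A_b$. Second, every arc $b'=(i'\to j')$ of these paths, up to and including $b$, satisfies

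$$
\psi(j')-\psi(i')=\sum_{c\in A_{b'}}\theta_cd^c_{b'},\qquad \psi(j')\ge\sum_{c\in A_{b'}}\theta_cw^c_{b'}\ge0. \tag{8}
$$

We use induction from the anchors toward $e$. Once $\theta$ and $\psi(i)$ are chosen, the equality in (8) defines $\psi(j)$. There are three cases.

- If $i$ is an anchor, take $\theta_i=1$ and $\psi(i)=0$. Then $\psi(j)=d^i_b=w^i_b$.
- If exactly one arc $b_1$ immediately precedes $b$, keep its $\theta$ and $\psi$. The inequality for $b$ follows from $w_b^c=w_{b_1}^c+d_b^c$.
- If several arcs $b_1,\dots,b_N$ immediately precede $b$, then $i$ is a merge bus. Let $W_1,\dots,W_N\ge0$ be the values of their functions at $i$. Choose a probability vector $t$ with $t_1W_1=\dots=t_NW_N$. One may take $t_l$ proportional to $1/W_l$ if all $W_l$ are positive, and otherwise put all the mass on an index with $W_l=0$. Multiply the weights and the function of $b_l$ by $t_l$. This preserves (8), and the functions now agree at $i$, their only common bus. The inequality for $b$ follows from $\psi(i)\ge0$ and $w_b^c=d_b^c$.

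*Step 2: the two sides of $e$.* Let $e=\{i,j\}$. If all anchors lie on one side of $e$, take the weights from Step 1 and set $\delta u=\psi$.

Otherwise, let $\psi$ and $\psi'$ belong to the arcs $i\to j$ and $j\to i$. By (8) and $w_m>0$, both $\psi(j)$ and $\psi'(i)$ are positive. Choose $t,t'>0$ with

$$
t+t'=1,\qquad t\,\psi(j)=t'\psi'(i).
$$

Scale the two weight vectors by $t$ and $t'$. Set $\delta u=t\psi$ on the side of $i$ and $\delta u=t'\psi'$ on the side of $j$. Then

$$
\delta u_j-\delta u_i=t'\psi'(j)-t\psi(i)=t\big(\psi(j)-\psi(i)\big)-t'\big(\psi'(i)-\psi'(j)\big),
$$

which is the voltage change across $e$ that the weighted variations require.

*Step 3: the direction.* Let $(\delta S,\delta\ell,\delta s)$ be the $\theta$-weighted sum of the variations (5). Extend $\delta u$ to the whole tree by keeping it constant across every branch that lies on none of the paths. Then $\delta$ solves (1), and claim 1 holds. A bus outside $U_\kappa$ is an anchor or is joined to the paths through an anchor. Together with (8), this gives claim 2.

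Let $k\ne e$ be an arc with head $j$ and received power $S_k$. For $c\in A_k$, let $a^c_k$ be the coefficient on $k$, and let $v^c_{k+1}$ be the vector on the next branch. By (3), (8) and (6),

$$
\mathrm Dg_k\,\delta=\sum_{c\in A_k}\theta_c\big(u_ja_k^c-2S_k\cdot v_{k+1}^c\big)-\ell_k\,\delta u_j\le\sum_{c\in A_k}\theta_c\big(u_ja_k^c-2S_k\cdot v_{k+1}^c-\ell_kw_k^c\big)\le0 .
$$

For strict sequences the last sum is negative unless all its weights vanish. In that case the flows and current on $k$ do not change. On a branch off the paths they do not change either, and $\mathrm Dg_k\,\delta=-\ell_k\,\delta u_j\le0$. ∎

For a dispatchable branch with both ends anchored, the weights are $1/2$. This recovers the voltage-preserving direction of [4] and [1, Lemma 4.3].

### 3.4 Regularity of a Region

Suppose that $\delta^e$ has been constructed for every branch of $\kappa$. By Proposition 3.5,

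$$
R_\kappa:=\big[\mathrm Dg_k\,\delta^e\big]_{k,e\in\kappa}
$$

is a $Z$-matrix. We call $\kappa$ *regular* if $R_\kappa$ is a nonsingular $M$-matrix. This can be tested by solving $R_\kappa^\top y=\mathbf 1$ and checking that $y>0$.

We now compare this notion with that of [1]. View a subtree $\kappa$ as a network of its own. A direction on it that fixes the root voltage and all non-root injections is determined by $\delta\ell$. It satisfies $\mathrm Dg\,\delta=-M_\kappa\,\delta\ell$ for a square matrix $M_\kappa$.

The subtree voltage stability region $\mathcal R_{\rm svs}$ consists of the power flow solutions joined to the flat solution by a curve of solutions on which every $M_\kappa$ is nonsingular. On $\mathcal R_{\rm svs}$, all leading principal minors of each $M_\kappa$ are positive when ancestors are numbered first [1, Lemmas 3.4 and 3.9].

**Proposition 3.6 (Regularity from subtree voltage stability).** *Let $z\in\mathcal R_{\rm svs}$. Then $\kappa$ is regular in each of the following cases.*

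1. *The root is the only anchor.*
2. *All branches of $\kappa$ have the same unit vector $n$, and the sequences are those of Lemma 3.3. The anchors are arbitrary.*

*Proof.* In case 1, the vectors $-\delta^e\ell$ are the columns of a unit upper triangular matrix $A$, and $R_\kappa=M_\kappa A$. So $R_\kappa$ has the same leading principal minors as $M_\kappa$, and they are positive. This step follows the factorization argument of [1, Prop. 3.19].

In case 2, work on $\kappa$ alone and call its root $o$. Let $\bar\delta^e$ and $\bar R$ be built from Lemma 3.3 with $o$ as the only anchor. Put $b_e=-n\cdot\bar\delta^es_o>0$. By case 1, $y:=\bar R^{-\top}b>0$. On directions with $\delta u_o=0$, consider the linear functional

$$
\Lambda(\delta)=y^\top\mathrm Dg\,\delta+n\cdot\delta s_o .
$$

It vanishes on the $\bar\delta^e$, which span the directions that fix all non-root injections. Hence $\Lambda(\delta)=-\sum_{i\ne o}\rho_i\cdot\delta s_i$ for some vectors $\rho_i$. Put $\rho_o=n$.

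Let $c\ne o$ be a port, with incident branch $k=\{i,c\}$. Take the direction whose only nonzero entries are

$$
\delta\ell_k=1,\qquad \delta S_{ic}=-\xi_k,\qquad \delta s_c=\xi_k,\qquad \delta u_c=|\xi_k|^2 .
$$

By (3) in the orientation $c\to i$, it has $\mathrm Dg_k\,\delta=-u_i$, and it changes no other residual. Evaluating $\Lambda$ gives $\rho_c\cdot\xi_k=y_ku_i>0$. Thus $\rho_c\cdot n>0$ at every port.

All terminal vectors are positive multiples of $n$. Therefore $[R_\kappa^\top y]_e=\sum_c\theta_c\,\rho_c\cdot v^c>0$ for every $e$, and $\kappa$ is regular. ∎

## 4 Hybrid Exactness with Binding Voltage Limits

### 4.1 The Certificate

A region $\kappa$ is *certified* at $z$ if the following two conditions hold.

- **(H1)** For every branch $e$ of $\kappa$ and every anchor $c$, the path from $c$ to $e$ has an admissible sequence, and $c$ is curtailable along its terminal vector.
- **(H2)** Every bus $i\in U_\kappa$ has $u_i<\overline u_i$ and $\partial_{u_i}\varphi\le0$.

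It is *strictly certified* if the sequences are strict.

When all ports are anchors, (H2) concerns only the fixed buses of $\kappa$. The controllable buses may then sit at their upper limits, have fixed voltage set points, or carry any convex voltage cost.

**Theorem 4.1 (Hybrid exactness with binding voltage limits).**

**(a)** *If a region is strictly certified at one optimizer of the relaxation, then its cone constraints are tight at every optimizer. If this holds for all regions, the relaxation is exact.*

**(b)** *Let $z$ be a KKT point of the OPF problem, with multiplier $\lambda$, at which every region is certified. Then*

$$
\text{every region is regular}\iff\lambda>0\iff\lambda\ge0 .
$$

*When these conditions hold, the relaxation is exact and $z$ is the unique global optimizer of both problems.*

*Proof.* Let $e$ lie in a region certified at $z$. By Proposition 3.5, (H1) and (H2),

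$$
z+\varepsilon\delta^e\in\mathcal Z\ \text{ for small }\varepsilon>0,\qquad \langle\nabla f(z),\delta^e\rangle<0. \tag{9}
$$

(a) Let $z$ be the optimizer at which the region is strictly certified. Suppose that an optimizer $z'$, possibly $z$ itself, has $g_e(z')<0$. For $0<t<1$, the point $z_t=(1-t)z+tz'$ is optimal, and $g_e(z_t)<0$ by convexity of $h_e$.

Fix $t$ so small that $\langle\nabla f(z_t),\delta^e\rangle<0$, and that every strict inequality $\mathrm Dg_k\,\delta^e<0$ at $z$ persists at $z_t$. For small $\varepsilon>0$, the point

$$
z_t+\varepsilon\delta^e=(1-t)\Big(z+\frac{\varepsilon}{1-t}\delta^e\Big)+tz'
$$

lies in $\mathcal Z$, satisfies (1), and costs less than $z_t$. It satisfies $g_e\le0$, and $g_k\le0$ on each branch with a negative derivative. On every other branch, the flows and current are unchanged and the voltages do not fall, so $g_k$ does not increase. This contradicts the optimality of $z_t$.

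(b) Let $R=[\mathrm Dg_k\,\delta^e]$, with $k$ and $e$ ranging over all branches. This is a $Z$-matrix. The direction $\delta^e$ affects only its own region and regions below it. So $R$ is block triangular with diagonal blocks $R_\kappa$, and it is a nonsingular $M$-matrix exactly when every region is regular. By (4) and (9),

$$
R^\top\lambda>0 .
$$

If $R$ is a nonsingular $M$-matrix, then $R^{-\top}$ is nonnegative and has no zero row, so $\lambda>0$. Conversely, if $\lambda\ge0$, then $R^\top\lambda>0$ shows that $R$ is a nonsingular $M$-matrix. Lemma 2.1 gives the last assertion. ∎

Part (a) uses no regularity and no constraint qualification. It also localizes inexactness: slack cones occur only in regions that fail the strict test. This answers the localization part of the third open question of [1].

### 4.2 Relation to the Earlier Certificate

Theorem 5.3 of [1] concludes that $\lambda>0$ under the following hypotheses.

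- The operating set is a box, $r>0$, and $z\in\mathcal R_{\rm svs}$ is a KKT point.
- Each passive subtree satisfies $\mathcal F$ or $\mathcal C$.
- The test directions of [1] are tangent to the box.
- At $z$, one has $\nabla_u\varphi\le0$, $\nabla_s\varphi\ge0$, and $\partial_{p_i}\varphi>0$ at every controllable bus.

The objective in [1] may also have a gradient $\alpha r$ with respect to $\ell$, where $\alpha\ge0$. Along any direction this is the same as adding $\alpha$ to each $\partial_{p_i}\varphi$, and we have done so in the last hypothesis. Part (b) uses only the convexity of $f$ and its gradient at $z$, so it covers such objectives.

Call the dispatchable branches that are connected to bus $0$ through dispatchable branches the *backbone*.

**Proposition 4.2 (Containment).** *Assume the hypotheses above. Anchor each backbone branch at both ends, and every other region at its root only. Then every region is certified and regular. For each branch $e$ of a passive region, the test direction of [1] equals*

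$$
\Delta^e:=\sum_k[R^{-1}]_{ke}\,\delta^k .
$$

The proof is in Appendix A.2. Thus [1, Thm. 5.3] corresponds to one particular choice of anchors in Theorem 4.1(b), apart from active branch limits, which we now address.

**Remark 4.3 (Branch limits).** Suppose that $\mathcal Z$ also contains convex limits on $S$ and $\ell$. If they are inactive at $z$, then (9) still holds and Theorem 4.1 is unchanged.

If some are active, assume that all regions are certified and regular. Then $\mathrm Dg\,\Delta^e$ is the $e$th unit vector and $\langle\nabla f,\Delta^e\rangle<0$. By (4), $\lambda_e>0$ whenever $\Delta^e$ is tangent to $\mathcal Z$. In the setting of Proposition 4.2, this is exactly the tangency hypothesis of [1] on passive branches. On a dispatchable branch, the same argument applies to the direction anchored at both ends, which is the one used in [1]. So this case of [1, Thm. 5.3] is recovered as well.

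### 4.3 Three Examples

Each example is a feeder $0-1-2$ with branches $1=\{0,1\}$ and $2=\{1,2\}$. Bus $1$ is fixed. Buses $0$ and $2$ are anchors with unrestricted injections. Lower voltage limits that are not mentioned are inactive.

**Example 4.4 (A binding limit behind a fixed load).** Let

$$
\xi_1=(0.1,0.2),\quad \xi_2=(0.2,0.1),\quad s_1=-(0.2,0.1),\quad u_0=1,\quad \overline u_1=\overline u_2=1.05^2,
$$

and $f=2(p_0+q_0)+0.12p_2+0.16q_2$. The point

$$
S_{01}=0,\quad \ell_1=0,\quad u_1=1,\quad S_{21}=(0.2,0.1),\quad \ell_2=0.05,\quad u_2=1.05^2
$$

is a KKT point. It has $\lambda=(9/20,\,4/21)$ and multiplier $316/105$ on the upper limit at bus $2$. The sequence $(0,1)$ is admissible on both two-branch paths, and it gives

$$
R=\begin{pmatrix}1&0\\-7/300&77/75\end{pmatrix}.
$$

The region is certified and regular, so Theorem 4.1(b) applies.

The certificate of [1] fails, because its direction for branch $2$ raises $u_2$. The injection conditions of [4, 7] fail at bus $1$. The lossless estimate of $u_2$ is $1.109>\overline u_2$, so the modified problem of [9] excludes the unique optimum.

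**Example 4.5 (Headroom at fixed buses is needed).** Let $\xi_1=(0.4,0.2)$, $\xi_2=(0.2,0.4)$ and $s_1=0$. Fix $u_0=u_2=1$, let $\overline u_1=1$, and take $f=25p_0+7p_2+24q_2$. Equations (1) give

$$
\ell_1=5(1-u_1)-(4,2)\cdot S_{01},\qquad \ell_2=5(1-u_1)+(2,4)\cdot S_{01},\qquad f=105(1-u_1).
$$

For $0<t<1$, the point with $u_1=1$, $S_{01}=(-t,t)$ and $\ell_1=\ell_2=2t$ is therefore optimal, and both cones are slack. For small $t$, Lemma 3.4 gives (H1) with strict sequences. Only (H2) fails.

**Example 4.6 (Paths from the extra anchors are needed).** Let $\xi_1=(0.01,0.1)$, $\xi_2=(0.1,0)$, $s_1=0$, $u_0=1.5$, $\overline u_1=\infty$ and $\overline u_2=1$. Take $f=101p_0+79p_2+15.6q_2$. The point

$$
S_{12}=(0,2),\quad \ell_2=4,\quad u_2=1,\quad S_{01}=(0.4,2),\quad u_1=1.04,\quad \ell_1=520/101
$$

satisfies the KKT conditions of the relaxation, with $\lambda=(0,\,8.9)$ and multiplier $135.6$ on the limit at bus $2$. It is optimal by Lemma 2.1, and $g_1<0$.

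All flows point away from the slack bus, so the inequalities in $\mathcal F$ and $\mathcal C$ hold, as does (H2). Only the path from bus $2$ to branch $1$ has no admissible sequence. Sign conditions along paths from the root alone therefore do not suffice when a voltage limit binds.

## 5 A Priori Exactness and Placement of DERs

Lemmas 3.3 and 3.4 reduce (H1) to network data, flow bounds and curtailability. To verify (H2) in advance, we adapt the maximum principle used for direct-current networks in [14].

**Lemma 5.1 (Voltage maxima).** *Let $z$ be feasible for the relaxation, and let $u_j\ge u_i$ for every neighbor $i$ of $j$. Then, for every unit vector $n$,*

$$
n\cdot s_j\ge\sum_{e=\{i,j\}}\Big(\tfrac12|\xi_e|\ell_e-|n-n_e|\,|S_{ij}|\Big).
$$

*Proof.* By (2), $-n_e\cdot S_{ij}\ge\frac12|\xi_e|\ell_e$ on each incident branch. Insert this into $n\cdot s_j=-\sum n_e\cdot S_{ij}-\sum(n-n_e)\cdot S_{ij}$. ∎

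**Theorem 5.2 (Exactness at every loading).** *Let all non-slack buses have the same upper limit $\overline u\ge u_0$, and let $\nabla_u\varphi\le0$. Suppose that the slack bus is of type I, and that every other bus is of type I or II.*

- *Type I: at every relaxed feasible point, the bus is curtailable along the impedance of each incident branch.*
- *Type II: the branches at the bus $j$ share one unit vector $n$, and $j$ is curtailable along $n$ at every relaxed feasible point with $n\cdot s_j>0$.*

*Then the relaxation is exact. Moreover, a KKT point in $\mathcal R_{\rm svs}$ is the unique global optimizer, provided that each bus at the limit $\overline u$ has an incident branch with nonzero current.*

*Proof.* Let $z$ be an optimizer of the relaxation. Let $\mathcal D$ consist of the type I buses and the type II buses with $n\cdot s_j>0$ at $z$. Make every port an anchor.

Branches that meet at a fixed bus have the same unit vector. So each region has a single unit vector $n$, and its ports are curtailable along $n$. Lemma 3.3 gives (H1) with strict sequences.

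Suppose that a fixed bus $j$ of a region $\kappa$ has $u_j=\overline u$. Since $n\cdot s_j\le0$, Lemma 5.1 forces $\ell_e=0$ on all branches at $j$. Their flows vanish, and by (2) all neighbors of $j$ are at $\overline u$. Repeating this through the fixed buses of $\kappa$ shows that every branch of $\kappa$ has zero current and flow. These branches are tight.

Every other region satisfies (H2), and is tight by Theorem 4.1(a). Hence $g(z)=0$.

At a KKT point as in the statement, define $\mathcal D$ in the same way. The preceding argument shows that no fixed bus is at $\overline u$, so all regions are certified. They are regular by Proposition 3.6, and Theorem 4.1(b) applies. ∎

The first assertion places no bound on reverse flows, voltage drops or angles. It also allows bounded injection sets at type II buses:

- A load with $s_j\le0$ meets the type II curtailment requirement vacuously.
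- Consider a four-quadrant inverter with output $\sigma$, rating $|\sigma|\le\bar\sigma$, an upper limit on active power, and a nonnegative local load. If $n\cdot s_j>0$, then $n\cdot\sigma>0$, so $\sigma-\varepsilon n$ is feasible. The requirement holds whenever the marginal cost along $n$ is positive.

The theorem thus gives a placement rule: make exporting buses curtailable, and place a type I resource wherever the $r/x$ ratio changes. Example 4.5 shows that the second half cannot be omitted, even at a bus with no injection. Without it, one can still use flow bounds.

**Corollary 5.3 (Mixed $r/x$ ratios).** *Let $r,x>0$ and $\nabla_u\varphi\le0$. Suppose that every bus of $\mathcal D$ is curtailable along all positive vectors at every relaxed feasible point. Let $\bar S_e$ bound the flow magnitudes at both ends of $e$ at every optimizer of the relaxation. For each region, choose $\tau_\kappa>0$ with $n_e\ge\tau_\kappa n_k$ for all $e,k\in\kappa$. Assume the following.*

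1. *Every path in $\kappa$ that starts at a port has $\sum_e|\xi_e|\bar S_e<\frac12\tau_\kappa\min_i\underline u_i$.*
2. *Every fixed bus $j$ has $\overline u_j=\infty$, or else $\overline u_j\ge\overline u_i$ for all its neighbors $i$ and there is a unit vector $n$ such that*
$$
n\cdot s+\sum_{e\ni j}|n-n_e|\,\bar S_e<0\qquad\text{for all }s\in\mathcal S_j .
$$

*Then the relaxation is exact.*

*Proof.* Make every port an anchor. At any optimizer, Lemma 3.4 gives (H1) with strict sequences, and Lemma 5.1 gives (H2). Apply Theorem 4.1(a). ∎

The bounds $\bar S_e$ are estimates and are not added as constraints. For instance, they can be obtained by bounding each flow component over the convex relaxed feasible set, restricted to a known sublevel set of $f$.

## 6 Conclusion

A perturbation inside a passive region need not disturb the voltages of other regions. Proposition 3.5 divides it among the surrounding controllable buses so that their voltages stay fixed. Theorem 4.1 then certifies exactness region by region with binding voltage limits at those buses. It also identifies exactly the regularity needed for positive multipliers at a certified KKT point. Theorem 5.2 turns the certificate into a rule on network data and device capabilities.

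Some restrictions remain. An anchor must be able to lower its injection at a strict saving, so a DER that cannot move along the terminal vector must be treated as a fixed bus. Active branch limits are handled only by the pointwise test of Remark 4.3. We do not bound the optimality gap caused by a region that fails the test. Meshed and unbalanced networks are not treated.

## Appendix A Proofs

### A.1 Proof of Lemma 3.2

With one anchor there are no merge buses.

Under $\mathcal F$, take $a_k=0$ for $k<m$. Then $v_k=\xi_m$ and $w_k=2\sum_{t\le k}\xi_t\cdot\xi_m\ge0$ for $k<m$. The second inequality in (6) is exactly $\mathcal F$.

Under $\mathcal C$, use induction on $m$, the case $m=1$ being immediate. Take $a_k=2S_k\cdot v_{k+1}/u_k$ for $k<m$. The resulting $v_k$ are the nonnegative vectors in $\mathcal C$. So $d_k\ge0$, $w_k\ge0$, and (6) holds with slack $\ell_kw_k$. If the first component of $v_1$ is positive, we are done.

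Otherwise $v_1\ne\xi_m$. Let $k<m$ be the largest index with $a_k\ne0$. Then $S_k\ne0$, so $\ell_k>0$. Also $v_{k+1}=\xi_m$, so $w_k\ge d_k\ge\xi_k\cdot\xi_m>0$. The second inequality in (6) is therefore strict at $k$.

By induction, the first $k$ branches have an admissible sequence $a'$ with terminal vector in $\mathbb R_{++}\times\mathbb R_+$. Pad it with zeros. It satisfies both inequalities of (6) at indices below $k$, and $w'_k\ge0$. At an index $t>k$ it has $a'_t=0$, $v'_{t+1}=0$ and $w'_t=w'_k$, so both inequalities hold there too.

The inequalities are linear in the sequence. For small $\varepsilon>0$, the slack at $k$ therefore makes $a+\varepsilon a'$ admissible. Its terminal vector lies in $\mathbb R_{++}\times\mathbb R_+$. ∎

### A.2 Proof of Proposition 4.2

Use the sequences of Lemma 3.2 on passive regions and the one-term sequence on dispatchable branches. All terminal vectors lie in $\mathbb R_{++}\times\mathbb R_+$. Hence every $\delta^k$ has $\delta u\ge0$ and $\delta s\le0$.

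*Regularity.* Backbone branches are regular by case 2 of Proposition 3.6, and all other regions by case 1. So $R^{-1}$ is nonnegative with a positive diagonal.

*The test directions.* Let $\mathcal V$ be the space of directions with two properties:

- they fix $u_0$ and all flows and currents on the backbone;
- in every other region, they fix the total power that each non-root bus receives from the branches of that region.

An element of $\mathcal V$ is determined by its current changes off the backbone. The directions $\delta^k$, for $k$ off the backbone, lie in $\mathcal V$, and their negated current changes form a unit triangular matrix. So they span $\mathcal V$.

The direction of [1, Lemma 5.2] for a passive branch $e$ lies in $\mathcal V$. Indeed, it fixes the local injections of each passive subtree and the receiving-end powers of each dispatchable descendant, and it changes no branch variable elsewhere. Its residual vector $\mathrm Dg\,\delta$ is the $e$th unit vector. Since $R$ is nonsingular, this direction is $\Delta^e$.

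*Condition (H2).* Let $e$ be a passive branch. Then $\delta^eu=w_m>0$ at every bus below $e$. Since $\Delta^eu\ge[R^{-1}]_{ee}\,\delta^eu$, tangency of $\Delta^e$ gives $u_i<\overline u_i$ at all these buses. Every bus in any $U_\kappa$ lies below some passive branch. Together with $\nabla_u\varphi\le0$, this proves (H2).

*Condition (H1).* Let $e$ be a passive branch whose region has root $c$. Then $\Delta^es_c\le-[R^{-1}]_{ee}\,v^c\le0$. Tangency to the box shows that $s_c$ can be lowered along $v^c$. For a dispatchable branch, the direction of [1] lowers both end injections by $\xi_e/2$, so they can be lowered along $\xi_e$. In both cases $\partial_{p_c}\varphi>0$ and $\partial_{q_c}\varphi\ge0$ give a strict saving. ∎
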